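\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{Identification of the Stein-Encoder:\\ A Short Proof via a Three-Term Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

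\begin{document}
\maketitle

\begin{abstract}
The Stein-Encoder of Zhang, Xu, Shi and Guo summarizes one data modality by a single index while adjusting for another. It rests on an identification theorem: among four fixed transformations of the response, at least one has a nonzero Stein moment of order one or two. We give a short, elementary proof. The two bounded transformations are functions of a common angle, and the Fourier coefficients attached to that angle obey a three-term recursion. If both transformations fail, the recursion starts from zero, and then every transformation fails. The proof needs no smoothness of the link and no moments of the response. Its single non-degeneracy condition is also necessary, so it covers every distribution in the model for which the conclusion is true.
\end{abstract}

\section{Introduction}

\subsection{Motivations and Objectives}

Multi-modal studies often call for an interpretable summary of one modality, such as gene expression, that accounts for another, such as clinical history. \citet{zhang2026} obtain such a summary by correlating a transformed response, called a probe, with a conditional Stein kernel. The resulting moment is a multiple of the index direction or of its tensor square, but the multiple may be zero. Their unified identification theorem \citep[Theorem 4.1]{zhang2026} states that, under regularity and non-degeneracy conditions, a dictionary of four probes always contains one with a nonzero multiple. Their consistency theorems take this conclusion as a hypothesis.

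Several lines of work address the choice of probe. The closest is that of \citet{damian2024}, whose generative exponent is the lowest order at which some transformation of the response reveals a Gaussian index; see also \citet{mondelli2018} for order two. The transformation in their characterization depends on the unknown distribution. \citet[Lemma 8]{lee2024} attain the generative exponent with a power of the link function, whose degree depends on the link. In sufficient dimension reduction, \citet{yin2011} show that a suitably dense family of transformations recovers the central subspace. For the present dictionary, however, such richness is exactly what has to be proved.

As outlined in their Sections 3.1 and 4.1, the argument of \citet{zhang2026} combines a generalized integration by parts with Taylor expansions of an odd and an even probe. These tools require Stein regularity and conditions on the conditional moments of the response. Our objective is a proof of the identification theorem that uses neither tool. We do not revisit the estimation rates or the prediction bound.

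\subsection{An Overview of the Argument and Findings}

The proof has two steps. First, a Gaussian projection writes each Stein coefficient as a multiple of $\E[T(Y)W]$, where $T$ is the probe and $W$ is a centered scalar variable. Second, we express the bounded probes through the angle $\theta=2\arctan(aY)$. Differentiating in the scale $a$ gives a recursion for $\E[We^{in\theta}]$, $n\ge0$. If both probes fail on an interval of scales, all these coefficients vanish, and hence $\E[W\mid Y]=0$.

The ingredients have classical sources. The projection goes back to \citet{brillinger1982} and \citet{li1991,li1992}. The angle is the tangent half-angle substitution, or Cayley transform. The conclusion of the second step could also be obtained from analytic continuation and the Stieltjes inversion formula, which the recursion replaces. Varying a parameter to generate a determining family of test functions is familiar from specification testing \citep{bierens1990,stinchcombe1998}. Our contribution is to observe that the two bounded probes supply exactly the initial value that the recursion needs.

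\citet{zhang2026} place their proof and their Assumptions 2 and 3 in a supplement that we have not seen, so our comparison of proofs relies on their main text. To lose no generality, whatever the wording of those assumptions, we impose no regularity condition and use a non-degeneracy condition that we prove to be necessary.

\textbf{Organization of the Paper.} Section~\ref{sec:setup} sets up the model. Section~\ref{sec:method} presents the two steps. Section~\ref{sec:theory} states the theorem and relates its hypothesis to conditional moments, and Section~\ref{sec:sig} concludes. The complete proof of the theorem is Section~\ref{app:main} of the Supplementary Materials below. Section~\ref{app:extra} proves two complements that the theorem does not use.

\textbf{Notation.} We write $\bbeta^{\otimes1}=\bbeta$, $\bbeta^{\otimes2}=\bbeta\bbeta^\top$ and $i=\sqrt{-1}$. All functions are Borel measurable. Identities between random variables hold almost surely, and an expectation is said to exist when its argument is integrable.

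\section{Model, Probes and Problem Setup}\label{sec:setup}

Let $Y\in\R$ be the response, $\bX\in\R^p$ the nuisance covariates and $\bZ\in\R^q$ the modality of interest. The following assumption collects model (2) and Assumption 3.1 of \citet{zhang2026}.

\begin{assumption}[Conditionally Gaussian Single-Index Model]\label{as:model}
For a unit vector $\bbeta$, a function $f$, a matrix $\bA$ and a covariance matrix $\bSigma\succ0$,
\[
Y=f(\bX,\bbeta^\top\bZ)+\varepsilon,\qquad \bZ\mid\bX\sim\mathcal N(\bA\bX,\bSigma),
\]
where $\varepsilon$ is independent of $(\bX,\bZ)$.
\end{assumption}

Put $\bR=\bZ-\bA\bX$ and $\bS=\bSigma^{-1}\bR$. The Stein kernels, and the Stein moments of a probe $T$, are
\[
\cH_1=\bS,\qquad \cH_2=\bS\bS^\top-\bSigma^{-1},\qquad \cM_j(T)=\E[T(Y)\cH_j].
\]
The first-order Stein-Encoder direction $\bgamma$ is the normalization of $\cM_1(T)$. The second-order direction is a unit eigenvector of $\cM_2(T)$ for the eigenvalue of largest modulus. The dictionary is
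\[
T_1(y)=y,\quad T_2(y)=y^2,\quad T_3(y;a)=\arctan(ay),\quad T_4(y;a)=\frac{ay^2}{1+ay^2},\qquad a>0.
\]
The task is to show that some probe in the dictionary, some order $j\in\{1,2\}$ and a small scale $a$ give $\cM_j(T)\neq0$ and $\bgamma=\pm\bbeta$.

\section{Methodology: Reduction to One Angle}\label{sec:method}

In this section, we reduce the Stein moments to scalars and then show that the bounded probes miss no signal in those scalars.

\subsection{Stein Moments: Projection on the Residual Index}

Define the standardized residual index $U\sim\mathcal N(0,1)$ and its first two Hermite polynomials by
\[
\sigma=(\bbeta^\top\bSigma\bbeta)^{1/2},\qquad U=\bbeta^\top\bR/\sigma,\qquad W_1=U,\qquad W_2=U^2-1.
\]

\begin{lemma}[Rank-One Structure]\label{lem:rank}
Under Assumption~\ref{as:model}, whenever $\cM_j(T)$ exists,
\begin{equation}\label{eq:rank}
\cM_j(T)=c_j(T)\,\bbeta^{\otimes j},\qquad c_j(T)=\sigma^{-j}\,\E[T(Y)W_j].
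\end{equation}
\end{lemma}

The scalar multiplying $\bbeta^{\otimes j}$ is unique, so $c_j(T)$ is the Stein coefficient of \citet{zhang2026}. For $T_3$ and $T_4$ it always exists, because these probes are bounded, and we write it as $c_j(T;a)$.

\subsection{Bounded Probes: A Common Angle}

Let $\theta=\theta(a)=2\arctan(aY)$. Since $\cos\theta=(1-a^2Y^2)/(1+a^2Y^2)$ and $\sin\theta=2aY/(1+a^2Y^2)$,
\begin{equation}\label{eq:angle}
\theta=2\,T_3(Y;a),\qquad \cos\theta=1-2\,T_4(Y;a^2),\qquad a\,\frac{d\theta}{da}=\sin\theta .
\end{equation}
These three identities yield the key lemma, which does not depend on the model.

\begin{lemma}[Completeness of the Bounded Probes]\label{lem:angle}
Let $Y$ and $W$ be real random variables with $\E|W|<\infty$ and $\E W=0$. Suppose that
\[
\E[W\,T_3(Y;a)]=\E[W\,T_4(Y;a^2)]=0
\]
for every $a$ in a nonempty open interval $I\subset(0,\infty)$. Then $\E[W\mid Y]=0$.
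\end{lemma}

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:ident} states the identification theorem. Section~\ref{sec:moments} connects its hypothesis with the conditional moments of $Y$ given $U$.

\subsection{Non-Degeneracy and Identification}\label{sec:ident}

\begin{assumption}[Non-Degeneracy]\label{as:nd}
For some $j\in\{1,2\}$, the variable $\E[W_j\mid Y]$ is not almost surely zero.
\end{assumption}

In the terminology of \citet[Definition 2.4]{damian2024}, the pair $(U,Y)$ has generative exponent at most two. The condition makes no reference to the dictionary.

\begin{theorem}[Identification by the Probe Dictionary]\label{thm:main}
Let Assumption~\ref{as:model} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:nd} holds at order $j$, there is a probe $T\in\{T_3,T_4\}$ such that every interval $(0,\delta)$, $\delta>0$, contains a scale $a$ with $c_j(T;a)\neq0$. At each such scale, the Stein-Encoder of order $j$ satisfies $\bgamma=\pm\bbeta$.
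\item[(ii)] If Assumption~\ref{as:nd} fails, every Stein moment of order one or two that exists is zero, for every probe inside or outside the dictionary.
\end{enumerate}
\end{theorem}

Part (i) gives the conclusion of Theorem 4.1 of \citet{zhang2026}, and shows in addition that $T_1$ and $T_2$ are not needed for identification. By part (ii), any hypotheses that guarantee that conclusion must imply Assumption~\ref{as:nd}. Part (i) therefore covers every case of the original theorem.

\subsection{Conditional Moments and Small Scales}\label{sec:moments}

\citet{zhang2026} describe their non-degeneracy assumption in terms of the conditional moments $m_k(U)=\E[Y^k\mid U]$. Suppose that one of these has a nonzero linear or quadratic Hermite coefficient, that is,
\begin{equation}\label{eq:moment}
\E[(1+U^2)|Y|^k]<\infty\quad\text{and}\quad \E[m_k(U)W_j]\neq0\qquad\text{for some }k\ge1,\ j\in\{1,2\}.
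\end{equation}
Then Assumption~\ref{as:nd} follows at once, because $\E[m_k(U)W_j]=\E[Y^kW_j]=\E\bigl[Y^k\,\E[W_j\mid Y]\bigr]$. In this case the conclusion also holds at \emph{every} sufficiently small scale.

\begin{proposition}[All Small Scales]\label{prop:small}
Under Assumption~\ref{as:model} and \eqref{eq:moment}, there are $T\in\{T_3,T_4\}$ and $a_0>0$ such that $c_j(T;a)\neq0$ for all $a\in(0,a_0)$.
\end{proposition}

This refinement uses the Taylor idea of \citet{zhang2026}, with one bounded remainder in place of a series. It is not enough to ask that a conditional moment be non-constant, as the next result shows.

\begin{proposition}[Dependence Alone Is Not Sufficient]\label{prop:example}
There is a model satisfying Assumption~\ref{as:model}, with Gaussian noise and a bounded real-analytic link, in which $m_1$ is non-constant and Assumption~\ref{as:nd} fails.
\end{proposition}

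Models with generative exponent above two are known \citep{mondelli2018,damian2024}. We include an explicit one to show that regularity cannot replace Assumption~\ref{as:nd}.

\section{Significance Statement}\label{sec:sig}

Identification of the Stein-Encoder follows from one Gaussian projection and one recursion. As their scale varies, the two bounded probes identify the index whenever any transformation of the response does so at order one or two. This remains true for discontinuous links, discrete outcomes and heavy-tailed noise.

\appendix
\section*{Supplementary Materials}

\section{Proof of the Identification Theorem}\label{app:main}

Beyond basic probability, we use one textbook fact, a consequence of the Weierstrass approximation theorem: a finite signed Borel measure $\mu$ on the unit circle with $\int z^n\,d\mu(z)=0$ for all $n\in\mathbb Z$ is zero \citep[Chapter I]{katznelson2004}.

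\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The variables $\bX$, $\varepsilon$ and $\bR\sim\mathcal N(0,\bSigma)$ are mutually independent. Put $\bb=\E[\bS U]=\bbeta/\sigma$ and $\bV=\bS-\bb U$. The pair $(U,\bV)$ is a linear function of $\bR$, with $\E[\bV U]=0$ and $\E[\bV\bV^\top]=\bSigma^{-1}-\bb\bb^\top$. Hence the centered Gaussian vector $\bV$ is independent of $(\bX,U,\varepsilon)$. Since $Y=f(\bX,\bbeta^\top\bA\bX+\sigma U)+\varepsilon$, it is independent of $(U,Y)$. Substituting $\bS=\bb U+\bV$ gives
\[
\E[\cH_1\mid U,Y]=U\bb,\qquad \E[\cH_2\mid U,Y]=(U^2-1)\,\bb\bb^\top .
\]
Multiply by $T(Y)$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
For $a\in I$ and $n\in\mathbb Z$, put $\phi_n(a)=\E[We^{in\theta}]$. We may differentiate under the expectation, because $W$ is integrable and $|d\theta/da|\le1/a$. By \eqref{eq:angle} and the hypotheses, $\E[W\theta]$ and $\E[W\cos\theta]$ vanish on $I$. So does $\E[W\sin\theta]=a\frac{d}{da}\E[W\theta]$. Thus $\phi_0=\phi_1=0$ on $I$. The last identity in \eqref{eq:angle} also gives
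\[
a\,\phi_n'(a)=in\,\E[We^{in\theta}\sin\theta]=\frac n2\bigl\{\phi_{n+1}(a)-\phi_{n-1}(a)\bigr\}.
\]
By induction, $\phi_n=0$ on $I$ for all $n\ge0$. Complex conjugation gives the same for $n<0$.

Fix $a\in I$. The finite signed measure $\mu(C)=\E[W\mathbf 1\{e^{i\theta}\in C\}]$ on the unit circle has $\int z^n\,d\mu=\phi_n(a)=0$ for all $n$, so $\mu=0$. The map $y\mapsto e^{2i\arctan(ay)}$ is a homeomorphism from $\R$ onto the circle without $-1$. Hence $\E[W\mathbf 1\{Y\in B\}]=0$ for every Borel set $B\subset\R$, which means that $\E[W\mid Y]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If neither probe had the stated property, both $c_j(T_3;\cdot)$ and $c_j(T_4;\cdot)$ would vanish on some interval $I=(0,\delta)$ with $\delta\le1$. Since $a\in I$ implies $a^2\in I$, identity \eqref{eq:rank} and Lemma~\ref{lem:angle} would give $\E[W_j\mid Y]=0$, a contradiction.

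Now let $c=c_j(T;a)\neq0$. If $j=1$, the normalization of $\cM_1(T)=c\bbeta$ is $\pm\bbeta$. If $j=2$, the only nonzero eigenvalue of $\cM_2(T)=c\bbeta\bbeta^\top$ is $c$, and its unit eigenvectors are $\pm\bbeta$.

(ii) By \eqref{eq:rank}, $c_j(T)=\sigma^{-j}\,\E\bigl[T(Y)\,\E[W_j\mid Y]\bigr]=0$.
\end{proof}

\section{Proofs of the Complementary Results}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Keep the order $j$ from \eqref{eq:moment} and take $k$ minimal, so that $\E[Y^\ell W_j]=0$ for $0\le\ell<k$. Let $\psi(x)=\arctan x$ if $k$ is odd and $\psi(x)=x^2/(1+x^2)$ if $k$ is even. The $k$-th Taylor coefficient $\psi_k$ of $\psi$ at zero is $\pm1/k$ or $\pm1$, respectively. Write $\psi(x)=P(x)+x^k\rho(x)$, where $P$ is the Taylor polynomial of order $k-1$ and $\rho(0)=\psi_k$. The function $\rho$ is continuous and tends to zero at infinity, so it is bounded. Since $\E[W_jP(aY)]=0$, dominated convergence gives
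\[
a^{-k}\,\E[W_j\psi(aY)]=\E[W_jY^k\rho(aY)]\longrightarrow\psi_k\,\E[W_jY^k]\neq0\qquad(a\downarrow0).
\]
As $\psi(aY)$ is $T_3(Y;a)$ or $T_4(Y;a^2)$, the claim follows from \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $p=q=1$ and $\bbeta=1$. Let $X\sim\mathrm{Unif}(0,1)$ and $Z,\varepsilon\sim\mathcal N(0,1)$ be independent, so that $U=Z$. Put
\[
g(u)=2e^{-2}\sin u-e^{-1/2}\sin 2u,
\]
and note that $|g|<0.9$. The formula $\E[U\sin tU]=te^{-t^2/2}$ gives $\E[g(U)W_1]=0$. Since $g$ is odd, $\E[g(U)W_2]=0$ as well.

Let $f(\cdot,u)$ be the quantile function of the density $v\mapsto1+g(u)(2v-1)$ on $[0,1]$. Explicitly,
\[
f(x,u)=\frac{2x}{1-g(u)+\sqrt{\{1-g(u)\}^2+4g(u)x}},
\]
which is bounded and real-analytic on $[0,1]\times\R$. For $Y=f(X,U)+\varepsilon$ and any $T$ of at most polynomial growth,
\[
\E[T(Y)\mid U]=\int_0^1\E[T(v+\varepsilon)]\,\{1+g(U)(2v-1)\}\,dv .
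\]
This is an affine function of $g(U)$, so $\E[T(Y)W_j]=0$ for $j=1,2$. Taking indicator functions for $T$ shows that Assumption~\ref{as:nd} fails. Taking $T(y)=y$ gives $m_1(U)=1/2+g(U)/6$, which is non-constant.
\end{proof}

\end{document}
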